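# Non-uniqueness and uniqueness of smooth solutions of the Hamilton–Jacobi–Bellman equation in the linear-quadratic problem for a fractional-order system

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a finite-horizon linear-quadratic optimal control problem for a Caputo system of order $\alpha\in(1/2,1)$. Its value functional is known to be a coinvariantly smooth solution of a Cauchy problem for a Hamilton–Jacobi–Bellman equation, posed on histories with bounded Caputo derivative. We prove that it is the only such solution if and only if the control matrix vanishes identically near the terminal time. If the control matrix is non-zero at all times, then every smooth subsolution with the same terminal data is a uniform limit of smooth solutions. We also show that two conditions single out the value functional, with no restriction on growth. The first is that the associated feedback strategy is bounded on sets of bounded energy away from the terminal time. The second is that the terminal data are attained at all histories of finite energy. In general, neither condition can be omitted.

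## 1. Introduction

A standard way to solve an optimal control problem is to find a smooth solution of its Hamilton–Jacobi–Bellman (HJB for short) equation, identify this solution with the value, and obtain an optimal feedback from its gradient. Linear-quadratic problems are the basic illustration of this method.

This paper concerns the identification step in the fractional linear-quadratic optimal control problem (FLQOCP for short), in which the system is described by a Caputo differential equation of order $\alpha\in(1/2,1)$. Han, Lin, and Yong [11] found a causal feedback representation of the optimal control. Building on their work, Gomoyunov [8] constructed an explicit quadratic solution of the Cauchy problem for the HJB equation with fractional coinvariant ($ci$- for short) derivatives and proved that it is the value functional $\rho$. Optimal feedback was studied further in [10]. The identification in [8] uses estimates derived from the explicit formula, so it does not apply to an arbitrary solution. We therefore ask: *is $\rho$ the only $ci$-smooth solution of this Cauchy problem, and, if not, what distinguishes it from the others?*

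To our knowledge, this question has not been considered. For equations with fractional $ci$-derivatives, uniqueness of classical, minimax, and viscosity solutions is known for Hamiltonians that are globally Lipschitz in the gradient variable, which corresponds to bounded control sets [5, 6, 7]. Faster growth has been treated for non-fractional path-dependent equations on the space of all continuous paths. There, Kaise, Kato, and Takahashi [13] studied viscosity solutions with Lipschitz terminal data. Bayraktar and Keller [1, Theorem 4.3] proved uniqueness of lower semicontinuous minimax solutions bounded from below. Gomoyunov [9] proved comparison results for viscosity solutions defined through families of compact sets. None of these results covers the Cauchy problem of [8].

It turns out that uniqueness fails already for the scalar problem

$$\partial_t^\alpha\varphi-\tfrac14|\nabla^\alpha\varphi|^2=0,\qquad \varphi(T,\cdot)=0. \tag{1.1}$$

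Besides $\rho=0$, it has the bounded $ci$-smooth solution given for $t<T$ by

$$\varphi(t,w)=-\frac{(1+\tanh y(t))^2}{1+\displaystyle\int_0^t\frac{d\tau}{(T-\tau)\cosh^4y(\tau)}},\qquad y(\tau)=\int_0^\tau\frac{(D^\alpha w)(\xi)}{\sqrt{T-\xi}}\,d\xi, \tag{1.2}$$

where $D^\alpha$ is the Caputo derivative. For the general FLQOCP with control matrix $B$, we prove three results.

- The solution is unique if and only if $B$ vanishes identically near $T$. Otherwise, the initial values $\varphi(0,\cdot)$ of solutions are exactly the continuous functions not exceeding $\rho(0,\cdot)$ (Theorem 5.2).
- If $B(\tau)\ne0$ on $[0,T]$, every $ci$-smooth subsolution with the given terminal data is a uniform limit of solutions (Theorem 4.1).
- A solution equals $\rho$ if and only if it satisfies two conditions concerning histories with square integrable Caputo derivative (Theorem 5.1). In particular, $\rho$ is the only quadratic solution.

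We add several comments.

(i) The results of [8] are not affected, since uniqueness is neither claimed nor used there. Our examples show that some information beyond the equation and the boundary condition is indispensable in the verification argument.

(ii) Theorem 4.1 has no finite-dimensional analogue for classical solutions. There, a smooth uniform limit of solutions is again a solution, by the stability of viscosity solutions. The theorem is closer to the flexibility of almost everywhere solutions [2] and to the non-uniqueness for superquadratic backward stochastic equations [3]. Its proof uses a gain that blows up at the boundary of a prescribed tube, an idea from funnel control [12].

(iii) Theorem 5.1 assumes no lower bound, growth condition, or Lipschitz condition on the solution. The behaviour of its gradient as $t\to T$ is also unrestricted. The main step is to show that a positive gap between $\rho$ and a solution can be kept positive by a bounded correction of the optimal feedback.

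Section 2 fixes the notation, and Section 3 recalls the FLQOCP and its HJB equation. Non-uniqueness is the subject of Section 4 and uniqueness that of Section 5. Section 6 lists open questions. Technical proofs are collected in Appendix A.

## 2. Notation

Fix $n,m\in\mathbb N$ and $T>0$. Except in Remarks 4.4 and 5.6, we assume that $\alpha\in(1/2,1)$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the uniform norm of a function on its domain. The restriction of a function $x$ to $[0,t]$ is denoted by $x_t$. The letter $\mu$ stands for constants that may change from line to line.

For $p\in[2,\infty]$, let $\mathrm{AC}^\alpha_p[0,t]$ be the space of functions

$$w(\tau)=w(0)+\frac1{\Gamma(\alpha)}\int_0^\tau\frac{f(\xi)}{(\tau-\xi)^{1-\alpha}}\,d\xi,\qquad f\in L_p([0,t],\mathbb R^n).$$

These functions are continuous, $f$ is the Caputo derivative $D^\alpha w$, and (see [14, Theorem 2.4])

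$$Z_w(\tau)\doteq\int_0^\tau(D^\alpha w)(\xi)\,d\xi=\frac1{\Gamma(1-\alpha)}\int_0^\tau\frac{w(\xi)-w(0)}{(\tau-\xi)^\alpha}\,d\xi. \tag{2.1}$$

All these spaces carry the uniform norm, and $\mathrm{AC}^\alpha\doteq\mathrm{AC}^\alpha_\infty$. We call

$$E(w)\doteq|w(0)|+\|D^\alpha w\|_{L_2(0,t)}$$

the *energy* of $w$. By the Cauchy–Schwarz inequality, $\|w\|\le\mu E(w)$.

The sets $\{x\in\mathrm{AC}^\alpha_2[0,T]:E(x)\le L\}$ are compact. Indeed, they are bounded and equi-Hölder [14, Theorem 3.6], and they are closed by weak compactness in $L_2$. For the same reasons, the sets $\{x\in\mathrm{AC}^\alpha[0,T]:|x(0)|\le L,\ |D^\alpha x|\le L\text{ a.e.}\}$ are compact.

Let $\overline{\mathcal G}$ be the set of pairs $(t,w)$ with $t\in[0,T]$ and $w\in C([0,t],\mathbb R^n)$, endowed with the metric

$$\operatorname{dist}\bigl((t,w),(t',w')\bigr)\doteq|t-t'|+\max_{\tau\in[0,T]}|w(\tau\wedge t)-w'(\tau\wedge t')|.$$

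Let $\mathcal G^p$ be its subset defined by $w\in\mathrm{AC}^\alpha_p[0,t]$. The *space of positions* used in [5, 8] is $\mathcal G\doteq\mathcal G^\infty$. It is dense in $\overline{\mathcal G}$, since polynomials belong to $\mathrm{AC}^\alpha$. A subscript $0$, as in $\mathcal G_0$, means the additional restriction $t<T$.

For $(t,w)\in\mathcal G$, let $a(\cdot\mid t,w)\in\mathrm{AC}^\alpha[0,T]$ be the extension of $w$ whose Caputo derivative vanishes on $(t,T]$. It depends continuously on $(t,w)$, and $\|a(\cdot\mid t,w)\|\le\|w\|$ (see [7, Section 3.3]).

**Proposition 2.1.**

(i) *A mapping $Y\colon\mathcal G_0\to\mathbb R^l$ is continuous if and only if, for every $\vartheta<T$, the rule $x\mapsto(\tau\mapsto Y(\tau,x_\tau))$ defines a continuous mapping from $\mathrm{AC}^\alpha[0,T]$ to $C([0,\vartheta],\mathbb R^l)$.*

(ii) *Let $Y$ be continuous on $\mathcal G$, and let the mappings $Y(t,\cdot)$, $t\in[0,T]$, have a common modulus of continuity. Then $Y$ extends continuously to $\overline{\mathcal G}$. The same holds for $\mathcal G_0$ and $\overline{\mathcal G}_0$ if a common modulus exists for $t\in[0,\vartheta]$ whenever $\vartheta<T$.*

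(iii) *If $\vartheta\le T$ and $e\in C^1([0,\vartheta],\mathbb R^n)$, there is a number $\mu_e$ such that*

$$\Bigl|\int_0^t\langle e(\tau),(D^\alpha w)(\tau)\rangle\,d\tau\Bigr|\le\mu_e\|w\|\qquad\forall t\in[0,\vartheta]\quad\forall w\in\mathrm{AC}^\alpha_2[0,t].$$

The proof is given in Appendix A.

## 3. FLQOCP and HJB equation

Let $A,B,Q,R$ be continuous matrix functions on $[0,T]$ of sizes $n\times n$, $n\times m$, $n\times n$, $m\times m$, and let $P\in\mathbb R^{n\times n}$. The matrices $P$ and $Q(\tau)$ are symmetric and positive semi-definite. The matrices $R(\tau)$ are symmetric, and $|u|_\tau^2\doteq\langle u,R(\tau)u\rangle\ge\theta|u|^2$ for some $\theta>0$.

A position $(t,w)\in\mathcal G$ and a control $u\in L_\infty([t,T],\mathbb R^m)$ generate a unique *motion* $x\in\mathrm{AC}^\alpha[0,T]$, defined by

$$x_t=w,\qquad(D^\alpha x)(\tau)=A(\tau)x(\tau)+B(\tau)u(\tau)\quad\text{for a.e. }\tau\in[t,T].$$

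On $[t,T]$, the difference $x-a(\cdot\mid t,w)$ is the fractional integral of $Ax+Bu$. Hence the Cauchy–Schwarz inequality and the fractional Gronwall inequality [4, Lemma 6.19] give

$$\|x_\tau\|\le\mu\bigl(\|w\|+\|u\|_{L_2(t,\tau)}\bigr)\qquad\forall\tau\in[t,T]. \tag{3.1}$$

The *value functional* of the FLQOCP is

$$\rho(t,w)\doteq\inf_{u\in L_\infty}\Bigl(\langle x(T),Px(T)\rangle+\int_t^T\bigl(\langle x(\tau),Q(\tau)x(\tau)\rangle+|u(\tau)|_\tau^2\bigr)\,d\tau\Bigr).$$

A continuous functional $\varphi\colon\mathcal G\to\mathbb R$ is *$ci$-smooth* (of order $\alpha$) if there are continuous mappings $\partial_t^\alpha\varphi\colon\mathcal G_0\to\mathbb R$ and $\nabla^\alpha\varphi\colon\mathcal G_0\to\mathbb R^n$ such that

$$\varphi(t',x_{t'})-\varphi(t,x_t)=\partial_t^\alpha\varphi(t,x_t)(t'-t)+\Bigl\langle\nabla^\alpha\varphi(t,x_t),\int_t^{t'}(D^\alpha x)(\xi)\,d\xi\Bigr\rangle+o(t'-t)$$

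as $t'\to t^+$, for all $x\in\mathrm{AC}^\alpha[0,T]$ and $t<T$. In this case, by [5, Lemma 9.2], the function $\tau\mapsto\varphi(\tau,x_\tau)$ is locally Lipschitz on $[0,T)$ and

$$\frac d{d\tau}\varphi(\tau,x_\tau)=\partial_t^\alpha\varphi(\tau,x_\tau)+\langle\nabla^\alpha\varphi(\tau,x_\tau),(D^\alpha x)(\tau)\rangle\quad\text{a.e.} \tag{3.2}$$

Conversely, a continuous functional that satisfies the integrated form of (3.2) with continuous coefficients is $ci$-smooth, and these coefficients are its $ci$-derivatives.

The Hamiltonian is

$$H(t,x,s)\doteq\langle s,A(t)x\rangle+\langle x,Q(t)x\rangle-\tfrac14\langle B(t)^\top s,R(t)^{-1}B(t)^\top s\rangle.$$

As in [8], a *solution* is a $ci$-smooth functional satisfying

$$\partial_t^\alpha\varphi(t,w)+H\bigl(t,w(t),\nabla^\alpha\varphi(t,w)\bigr)=0\qquad\forall(t,w)\in\mathcal G_0, \tag{3.3}$$

$$\varphi(T,w)=\langle w(T),Pw(T)\rangle\qquad\forall w\in\mathrm{AC}^\alpha[0,T]. \tag{3.4}$$

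A *subsolution* is a $ci$-smooth functional that satisfies (3.4) and makes the left-hand side of (3.3) non-negative.

With a $ci$-smooth $\varphi$ we associate a feedback strategy and the corresponding right-hand side of the system:

$$U^\varphi(t,w)\doteq-\tfrac12R(t)^{-1}B(t)^\top\nabla^\alpha\varphi(t,w),\qquad F^\varphi(t,w)\doteq A(t)w(t)+B(t)U^\varphi(t,w).$$

Given an $\mathbb R^n$-valued function $e$, we always write $k(t)\doteq\langle B(t)^\top e(t),R(t)^{-1}B(t)^\top e(t)\rangle$. Then, for all $\lambda\in\mathbb R$,

$$H(t,w(t),\nabla^\alpha\varphi+\lambda e(t))=H(t,w(t),\nabla^\alpha\varphi)+\lambda\langle e(t),F^\varphi\rangle-\tfrac14\lambda^2k(t). \tag{3.5}$$

We use the following known result.

**Theorem 3.1** ([8, Theorems 4.3 and 5.2, Proposition 5.3]). *The functional $\rho$ is a solution. It is quadratic in $w$, the strategy $U^\rho$ is linear in $w$, and*

$$|U^\rho(t,w)|\le\mu\|w\|(T-t)^{\alpha-1}\qquad\forall(t,w)\in\mathcal G_0. \tag{3.6}$$

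Consequently, $F^\rho$ is also linear in $w$ and obeys a bound of the form (3.6).

For any solution $\varphi$ and any motion, (3.2) and completion of the square give

$$\frac d{d\tau}\varphi(\tau,x_\tau)+\langle x(\tau),Q(\tau)x(\tau)\rangle+|u(\tau)|_\tau^2=|u(\tau)-U^\varphi(\tau,x_\tau)|_\tau^2. \tag{3.7}$$

We consider two conditions on a solution $\varphi$, where $p\in[2,\infty]$.

**(A)** For all $\vartheta<T$ and $L>0$, the strategy $U^\varphi$ is bounded on $\{(t,w)\in\mathcal G_0:t\le\vartheta,\ E(w)\le L\}$.

**(B$_p$)** If $x\in\mathrm{AC}^\alpha_p[0,T]$ and positions $(t_i,w_i)\in\mathcal G_0$ converge to $(T,x)$, then $\varphi(t_i,w_i)\to\langle x(T),Px(T)\rangle$.

Every solution satisfies (B$_\infty$) by continuity.

**Proposition 3.2.** *Every solution satisfies $\varphi\le\rho$. The functional $\rho$ extends continuously to $\overline{\mathcal G}$ and satisfies (A) and (B$_2$).*

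*Proof.* Integrating (3.7) and using (3.4), we see that $\varphi(t,w)$ does not exceed the cost of any control. Condition (A) for $\rho$ follows from (3.6).

Since $\rho(t,\cdot)$ is a non-negative quadratic form, its square root is a seminorm. Taking $u=0$ in (3.1) bounds this seminorm by $\mu\|w\|$. Thus Proposition 2.1(ii) applies to $\sqrt\rho$. By density, the extension of $\rho$ satisfies (3.4) for all continuous $w$, which gives (B$_2$). ∎

## 4. Non-uniqueness of solutions

### 4.1. Approximation of subsolutions

Our first main result is the following.

**Theorem 4.1.** *Let $B(\tau)\ne0$ for all $\tau\in[0,T]$. Then, for any subsolution $\varphi_0$ and any continuous function $\varepsilon\colon[0,T)\to(0,\infty)$, there is a solution $\varphi$ such that*

$$\varphi_0(t,w)-\varepsilon(t)<\varphi(t,w)<\varphi_0(t,w)\qquad\forall(t,w)\in\mathcal G_0.$$

For example, the value functional of the FLQOCP with $Q$ replaced by zero is a subsolution. It is therefore a uniform limit of solutions of the problem with the original $Q$. The functionals $\rho-c(T-t)$ with $c\ge0$ are also subsolutions, and for them we obtain more.

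**Corollary 4.2.** *Let $B$ and $\varepsilon$ be as in Theorem 4.1, and let $c\ge0$ and $\beta\in(0,1)$. Then there is a solution $\varphi=\rho-c(T-t)-\chi$ such that, on $\mathcal G_0$,*

$$0<\chi(t,w)<\varepsilon(t),\qquad|\chi(t,w)-\chi(t,\tilde w)|\le\varepsilon(t)\|w-\tilde w\|^\beta.$$

*This solution extends continuously to $\overline{\mathcal G}$ and satisfies (B$_2$).*

### 4.2. Auxiliary differential equation

Assume the hypotheses of Theorem 4.1. We replace $\varepsilon(t)$ by the function $T^{-1}\int_t^T\min_{[0,\tau]}\varepsilon\,d\tau$, which does not exceed it. Thus we may suppose that $\varepsilon$ is continuously differentiable, decreasing, and tends to zero at $T$. By Proposition A.1(i), there is $e\in C^1([0,T],\mathbb R^n)$ with $k>0$ on $[0,T]$.

Fix $\beta\in(0,1)$ and, for $y>0$, put

$$g(y)\doteq\exp(-y^\beta),\qquad\lambda(t,y)\doteq-\varepsilon(t)g'(y)=\beta\varepsilon(t)y^{\beta-1}g(y).$$

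The function $\lambda(t,\cdot)$ is positive and decreasing, and it tends to $+\infty$ as $y\to0^+$. Let $r(t,w)\ge0$ be the left-hand side of (3.3) for $\varphi_0$, and define

$$f(t,w,y)\doteq\frac{k(t)\lambda(t,y)}4-\langle e(t),F^{\varphi_0}(t,w)\rangle-\frac{r(t,w)}{\lambda(t,y)}+\frac{\dot\varepsilon(t)\,y^{1-\beta}}{\beta\varepsilon(t)}. \tag{4.1}$$

Each of the four terms is non-increasing in $y$. For $x\in\mathrm{AC}^\alpha[0,T]$, consider the scalar equation

$$\dot y(\tau)=\langle e(\tau),(D^\alpha x)(\tau)\rangle+f(\tau,x_\tau,y(\tau)),\qquad y(0)=1. \tag{4.2}$$

**Proposition 4.3.** *Equation (4.2) has a unique positive locally Lipschitz solution on $[0,T)$. If $y,\tilde y$ correspond to $x,\tilde x$, then, for all $t<T$,*

$$|y(t)-\tilde y(t)|\le2\mu_e\|x_t-\tilde x_t\|+\int_0^t|d(\tau)|\,d\tau, \tag{4.3}$$

*where $d(\tau)\doteq f(\tau,x_\tau,\tilde y(\tau))-f(\tau,\tilde x_\tau,\tilde y(\tau))$.*

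*Proof.* The right-hand side of (4.2) is locally Lipschitz in $y>0$, so a unique maximal solution exists.

Fix $\vartheta<T$. As $y\to0^+$, we have $f(\tau,x_\tau,y)\to+\infty$ uniformly in $\tau\in[0,\vartheta]$. Since $D^\alpha x$ is essentially bounded, there is $y_*\in(0,1)$ such that the right-hand side of (4.2) is positive for $y\le y_*$ and a.e. $\tau\le\vartheta$. Hence the solution stays above $y_*$. For $y\ge1$, monotonicity gives $f(\tau,x_\tau,y)\le f(\tau,x_\tau,1)$, so the solution is also bounded above. It therefore exists on $[0,\vartheta]$.

To prove (4.3), put

$$\zeta\doteq\mu_e\|x_t-\tilde x_t\|,\qquad\eta(\tau)\doteq y(\tau)-\tilde y(\tau)-\int_0^\tau\langle e,D^\alpha(x-\tilde x)\rangle\,d\xi.$$

By Proposition 2.1(iii), $|y-\tilde y-\eta|\le\zeta$ on $[0,t]$. Moreover, $\eta(0)=0$ and

$$\dot\eta=\bigl[f(\tau,x_\tau,y)-f(\tau,x_\tau,\tilde y)\bigr]+d.$$

Wherever $|\eta|>\zeta$, the difference $y-\tilde y$ has the sign of $\eta$. The bracket is then zero or has the opposite sign, so $\frac d{d\tau}|\eta|\le|d|$. Thus $|\eta(t)|\le\zeta+\int_0^t|d|\,d\tau$, and (4.3) follows. ∎

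### 4.3. Proofs of Theorem 4.1 and Corollary 4.2

*Proof of Theorem 4.1.* The value at time $t$ of the solution of (4.2) depends only on $w=x_t$. Denote it by $y(t,w)$. If $\tilde x$ is fixed and $x\to\tilde x$, then $d\to0$ uniformly on each $[0,\vartheta]$, by (4.1) and Proposition 2.1(i) applied to $r$ and $F^{\varphi_0}$. Hence (4.3) and Proposition 2.1(i) show that $y$ is continuous on $\mathcal G_0$.

Put $\chi(t,w)\doteq\varepsilon(t)g(y(t,w))$ for $t<T$, put $\chi(T,\cdot)\doteq0$, and let $\varphi\doteq\varphi_0-\chi$. Since $0<\chi<\varepsilon(t)$ on $\mathcal G_0$ and $\varepsilon(t)\to0$, the functional $\varphi$ is continuous on $\mathcal G$. It satisfies (3.4) and the required inequalities.

By (3.2) and (4.2), $\varphi$ is $ci$-smooth, with

$$\nabla^\alpha\varphi=\nabla^\alpha\varphi_0+\lambda e,\qquad\partial_t^\alpha\varphi=\partial_t^\alpha\varphi_0-\dot\varepsilon g+\lambda f,$$

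where $g,\lambda,f$ are evaluated at $y(t,w)$. By (3.5), the left-hand side of (3.3) equals

$$r-\dot\varepsilon g+\lambda f+\lambda\langle e,F^{\varphi_0}\rangle-\tfrac14\lambda^2k.$$

This is zero by (4.1), because $\lambda y^{1-\beta}/(\beta\varepsilon)=g$. ∎

*Proof of Corollary 4.2.* For $\varphi_0=\rho-c(T-t)$, we have $r=c$ and $F^{\varphi_0}=F^\rho$. Therefore $d(\tau)=-\langle e(\tau),F^\rho(\tau,x_\tau-\tilde x_\tau)\rangle$. By (3.6) and (4.3),

$$|y(t,w)-y(t,\tilde w)|\le\mu\|w-\tilde w\|,$$

with $\mu$ independent of $t$ and $\varepsilon$. Also, $|g(y)-g(\tilde y)|\le|y-\tilde y|^\beta$. Running the construction with $\varepsilon/(1+\mu^\beta)$ in place of $\varepsilon$ gives both estimates.

The function $\varepsilon$ used in the construction is bounded, so Proposition 2.1(ii) applies to $\chi$. Its extension vanishes at $t=T$. Proposition 3.2 completes the proof. ∎

**Remark 4.4.** The proof of Theorem 4.1 does not depend on the quadratic structure or on the inequality $\alpha>1/2$. Put $\Theta(\lambda)\doteq\partial_t^\alpha\varphi_0+H(t,w(t),\nabla^\alpha\varphi_0+\lambda e)$. Then $f=(\dot\varepsilon g-\Theta(\lambda))/\lambda$. If $\Theta$ is concave and $\Theta(0)\ge0$, the ratio $\Theta(\lambda)/\lambda$ is non-increasing. This gives monotonicity of $f$, which in turn gives uniqueness in (4.2).

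Hence the theorem holds for every $\alpha\in(0,1)$ and every continuous $H$ that is concave in $s$, provided that, for some $e\in C^1([0,T],\mathbb R^n)$, we have $H(t,x,s+\lambda e(t))/\lambda\to-\infty$ locally uniformly as $\lambda\to+\infty$.

### 4.4. Explicit solutions with prescribed initial values

The next construction requires less of $B$ and produces solutions satisfying (A).

**Theorem 4.5.** *Suppose that $B$ does not vanish identically on any interval $[\vartheta,T]$ with $\vartheta<T$. Then, for every continuous $\sigma\colon\mathbb R^n\to[0,\infty)$, there is a solution $\varphi$ with $\varphi(0,\cdot)=\rho(0,\cdot)-\sigma$ that satisfies (A) and satisfies (B$_p$) for all $p>2$.*

*Proof.* By Proposition A.1(ii), there is $e\in C^1([0,T),\mathbb R^n)$ that belongs to $L_q(0,T)$ for all $q\in[1,2)$ and satisfies $\int_0^Tk\,d\tau=\infty$. Since $(T-\tau)^{\alpha-1}$ belongs to $L_p$ for some $p>2$, we also have

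$$\int_0^T|e(\tau)|(T-\tau)^{\alpha-1}\,d\tau<\infty. \tag{4.4}$$

Let $h(y)\doteq1+\tanh y$. On $\mathcal G_0$, define

$$y(t,w)\doteq\int_0^t\langle e(\tau),(D^\alpha w)(\tau)-F^\rho(\tau,w_\tau)\rangle\,d\tau,\qquad\Lambda(t,w)\doteq\int_0^tk(\tau)\,h'(y(\tau,w_\tau))^2\,d\tau,$$

$$\psi(t,w)\doteq\frac{\sigma(w(0))\,h(y(t,w))^2}{1+\sigma(w(0))\Lambda(t,w)}.$$

Put $\psi(T,\cdot)\doteq0$ and $\varphi\doteq\rho-\psi$. Then $\psi(0,\cdot)=\sigma$.

By Proposition 2.1 and (3.6), the functionals $y$ and $\Lambda$ are continuous on $\mathcal G_0$. They are Lipschitz in $w$, uniformly for $t\le\vartheta<T$. Differentiation along $x\in\mathrm{AC}^\alpha[0,T]$ gives

$$\nabla^\alpha\psi=\ell e,\qquad\partial_t^\alpha\psi=-\ell\langle e,F^\rho\rangle-\tfrac14\ell^2k,\qquad\ell\doteq\frac{2\sigma\,h(y)h'(y)}{1+\sigma\Lambda}.$$

Formula (3.5) for $\rho$, with $\lambda=-\ell$, shows that $\varphi$ satisfies (3.3). Furthermore,

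$$U^\varphi=U^\rho+\tfrac12\ell R^{-1}B^\top e,\qquad0\le\ell\le4\sigma(w(0)), \tag{4.5}$$

which gives (A).

Let $p\in(2,\infty]$ and $x\in\mathrm{AC}^\alpha_p[0,T]$, and let $(t_i,w_i)\in\mathcal G_0$ converge to $(T,x)$. For every $\vartheta<T$, Proposition 2.1(iii) and (3.6) yield

$$\limsup_{i\to\infty}\max_{\tau\le\vartheta}|y(\tau,(w_i)_\tau)|\le\int_0^T|e|\,|D^\alpha x|\,d\tau+\mu\|x\|\int_0^T|e(\tau)|(T-\tau)^{\alpha-1}\,d\tau\doteq Y.$$

The number $Y$ is finite by Hölder's inequality and (4.4), and it does not depend on $\vartheta$. Hence

$$\liminf_{i\to\infty}\Lambda(t_i,w_i)\ge\frac1{\cosh^4Y}\int_0^\vartheta k(\tau)\,d\tau.$$

Letting $\vartheta\to T$, we obtain $\Lambda(t_i,w_i)\to\infty$. Since $0\le\psi\le4/\Lambda$, it follows that $\psi(t_i,w_i)\to0$. This proves (B$_p$). The case $p=\infty$ also proves continuity of $\varphi$ at $t=T$, so $\varphi$ is a solution. ∎

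**Remark 4.6.** Formula (1.2) is the case $n=m=1$, $A=Q=P=0$, $B=R=\sigma=1$, and $e(\tau)=(T-\tau)^{-1/2}$. Here $U^\varphi=ehh'/(1+\Lambda)$. Starting at $t=0$, the closed-loop system is solved on $[0,T)$ by $u=eh'(y)$, where $\dot y=e^2h'(y)$, because then $1+\Lambda=h(y)$. Since $y\to\infty$, we get $\int_0^Tu^2\,d\tau=\lim_{t\to T}\Lambda=1$. The optimal result is $0$, so the strategy obtained from this smooth solution is not optimal.

## 5. Characterization of value functional

We now state the other two main results.

**Theorem 5.1.** *A solution coincides with $\rho$ if and only if it satisfies (A) and (B$_2$).*

**Theorem 5.2.** *Problem (3.3), (3.4) has a unique solution if and only if $B$ vanishes identically on $[\vartheta,T]$ for some $\vartheta<T$. Otherwise, the initial values $\varphi(0,\cdot)$ of its solutions are exactly the continuous functions on $\mathbb R^n$ not exceeding $\rho(0,\cdot)$.*

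If $B(\tau)\ne0$ on $[0,T]$, both conditions in Theorem 5.1 are needed. Corollary 4.2 shows that (A) cannot be omitted. Theorem 4.5 shows that (B$_2$) cannot be replaced by all the conditions (B$_p$) with $p>2$.

The proofs require some preparation. Fix a solution $\varphi$ and put

$$\psi\doteq\rho-\varphi\ge0,\qquad V\doteq U^\varphi-U^\rho.$$

Along a motion, let $v(\tau)\doteq u(\tau)-U^\rho(\tau,x_\tau)$. Subtracting (3.7) for $\varphi$ from (3.7) for $\rho$ gives

$$\frac d{d\tau}\psi(\tau,x_\tau)=|v(\tau)|_\tau^2-|v(\tau)-V(\tau,x_\tau)|_\tau^2. \tag{5.1}$$

Since $\rho\ge0$, identity (3.7) for $\rho$ also gives

$$\theta\int_t^\tau|u|^2\,d\xi\le\rho(t,w)+\int_t^\tau|v|_\xi^2\,d\xi.$$

We combine this with (3.1) and the equation of the system. For any $(t,w)\in\mathcal G_0$ and $M\ge0$, we obtain a number $L(t,w,M)$ such that every motion from $(t,w)$ satisfies, for all $\tau\in[t,T)$,

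$$\int_t^\tau|v|_\xi^2\,d\xi\le M\quad\Longrightarrow\quad E(x_\tau)\le L(t,w,M). \tag{5.2}$$

**Proposition 5.3.** *For any $(t,w)\in\mathcal G_0$, $\vartheta\in(t,T)$, and $N>0$, there is a control, continuous on $[t,\vartheta]$, such that on this interval*

$$v(\tau)=\kappa(\tau)V(\tau,x_\tau),\qquad\kappa(\tau)\doteq\frac N{\max\{N,|V(\tau,x_\tau)|_\tau\}}.$$

The proof, based on Schauder's theorem, is given in Appendix A. Along this motion, $|v|_\tau\le N$, and (5.1) becomes

$$\frac d{d\tau}\psi(\tau,x_\tau)=(2\kappa(\tau)-1)\,|V(\tau,x_\tau)|_\tau^2. \tag{5.3}$$

**Proposition 5.4.** *If $\psi(t,w)>0$ and $\vartheta\in(t,T)$, there is a motion from $(t,w)$ such that $|v|_\tau\le1$ on $[t,\vartheta]$ and $\psi(\vartheta,x_\vartheta)>0$.*

*Proof.* First, $V$ vanishes at every zero $(t',w')\in\mathcal G_0$ of $\psi$. To see this, apply the constant control $U^\rho(t',w')$ from that position. The right-hand side of (5.1) is continuous and equals $-|V(t',w')|_{t'}^2$ at $\tau=t'$. If this number were negative, $\psi$ would become negative, which is impossible.

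Now take the motion from Proposition 5.3 with $N=1$. Suppose that $\psi(\tau,x_\tau)$ has a first zero $\tau_0\in(t,\vartheta]$. Then $V(\tau_0,x_{\tau_0})=0$, so $\kappa=1$ on a left neighbourhood of $\tau_0$. By (5.3), $\psi(\tau,x_\tau)$ is non-decreasing there. It is also positive there, so it cannot vanish at $\tau_0$. ∎

*Proof of Theorem 5.1.* Necessity is contained in Proposition 3.2. For sufficiency, assume (A) and (B$_2$), and suppose that $\psi(t,w)>0$ for some $(t,w)\in\mathcal G_0$. With $L\doteq L(t,w,T+1)$, put

$$\mathcal K\doteq\{(\tau,z)\in\mathcal G_0:E(z)\le L\},\qquad\omega(\vartheta)\doteq\sup\{\psi(\tau,z):(\tau,z)\in\mathcal K,\ \tau\ge\vartheta\}.$$

We claim that $\omega(\vartheta)\to0$ as $\vartheta\to T$. Let $(\tau_i,z_i)\in\mathcal K$ and $\tau_i\to T$. The extensions $a(\cdot\mid\tau_i,z_i)$ have energy at most $L$, so a subsequence converges uniformly to some $z\in\mathrm{AC}^\alpha_2[0,T]$. Along it, $(\tau_i,z_i)\to(T,z)$. Condition (B$_2$) for $\varphi$ and $\rho$ gives $\psi(\tau_i,z_i)\to0$ along this subsequence, which proves the claim.

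Choose $\vartheta\in(t,T)$ with $\omega(\vartheta)<1$. On $[t,\vartheta]$, use the motion from Proposition 5.4, and put $\delta\doteq\psi(\vartheta,x_\vartheta)>0$. Next, choose $\vartheta'\in(\vartheta,T)$ with $\omega(\vartheta')<\delta$. By (A) for $\varphi$ and $\rho$, there is $N>0$ such that $|V(\tau,z)|_\tau\le N$ whenever $(\tau,z)\in\mathcal K$ and $\tau\le\vartheta'$. Continue the motion to $[\vartheta,\vartheta']$ by Proposition 5.3 with this $N$.

Let $\tau_*$ be the largest $\tau\in[\vartheta,\vartheta']$ for which $\int_\vartheta^\tau|v|_\xi^2\,d\xi\le1$. By (5.2), we have $(\tau,x_\tau)\in\mathcal K$ for $\tau\in[\vartheta,\tau_*]$. Hence $\kappa=1$ and $v=V$ on this interval, and (5.3) gives

$$\delta+\int_\vartheta^{\tau_*}|v|_\xi^2\,d\xi=\psi(\tau_*,x_{\tau_*})\le\omega(\vartheta)<1.$$

The integral is therefore less than $1$, which forces $\tau_*=\vartheta'$. But then

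$$\delta\le\psi(\vartheta',x_{\vartheta'})\le\omega(\vartheta')<\delta.$$

This contradiction shows that $\psi=0$. ∎

*Proof of Theorem 5.2.* Suppose that $B=0$ on $[\vartheta,T]$. Then $V=0$ for $t\ge\vartheta$, and by (5.1), $\psi$ is constant along motions on this interval. Continuity and (3.4) give $\psi(t,\cdot)=0$ for $t\ge\vartheta$. Proposition 5.4 then excludes $\psi(t,w)>0$ for $t<\vartheta$.

In the opposite case, Theorem 4.5 realizes every continuous function not exceeding $\rho(0,\cdot)$. Proposition 3.2 shows that no other initial values occur. ∎

**Corollary 5.5.** *A solution $\varphi$ coincides with $\rho$ in each of the following cases:*

(i) *$\varphi$ and $U^\varphi$ extend continuously to $\mathcal G^2$ and $\mathcal G^2_0$, respectively;*

(ii) *$\varphi(t,\cdot)$ is a quadratic form for every $t$.*

*Unless $B$ vanishes identically near $T$, statement (i) becomes false if $2$ is replaced by any $p>2$.*

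*Proof.* In case (i), condition (A) holds because the sets $\{(t,w)\in\mathcal G^2:t\le\vartheta,\ E(w)\le L\}$ are compact. Condition (B$_2$) follows from (3.4) by density.

In case (ii), $\psi(t,\cdot)$ is a non-negative quadratic form. The definition of $ci$-derivatives shows that $V(t,\cdot)$ is homogeneous of degree one. By continuity, $\psi$ is bounded near the compact set $\{(t,0):t\le T\}$, and $V$ is bounded near $\{(t,0):t\le\vartheta\}$. Scaling gives $\psi\le\mu\|w\|^2$ on $\mathcal G$ and $|V|\le\mu_\vartheta\|w\|$ for $t\le\vartheta$. The second bound implies (A). The first allows us to apply Proposition 2.1(ii) to the seminorms $\sqrt{\psi(t,\cdot)}$, which gives (B$_2$).

For the last statement, take the solution from Theorem 4.5 with $\sigma=1$. By Proposition 2.1(ii), the mappings $y$, $\Lambda$, and $U^\rho$ extend continuously to $\overline{\mathcal G}_0$. By Proposition 3.2 and (4.5), so do $\varphi$ and $U^\varphi$. Condition (B$_p$) supplies the limits of $\varphi$ at the points of $\mathcal G^p$ with $t=T$. ∎

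**Remark 5.6.** The restriction $\alpha>1/2$ is essential in Corollary 5.5(ii). For $\alpha\in(0,1/2]$, consider problem (1.1) and put

$$\varphi(t,w)\doteq-(T-t)\,y(t,w)^2,\qquad y(t,w)\doteq\int_0^t\frac{(D^\alpha w)(\tau)}{T-\tau}\,d\tau.$$

Then $\partial_t^\alpha\varphi=y^2$ and $\nabla^\alpha\varphi=-2y$, so the equation holds. Integration by parts gives

$$y(t,w)=\frac{Z_w(t)}T+\int_0^t\frac{Z_w(t)-Z_w(\tau)}{(T-\tau)^2}\,d\tau.$$

By (2.1), $|Z_w(t)-Z_w(\tau)|\le\mu\|w\|(t-\tau)^{1-\alpha}$, and hence $|y|\le\mu\|w\|(T-t)^{-\alpha}$. Since $\alpha\le1/2$, the seminorms $\sqrt{-\varphi(t,\cdot)}$ are uniformly Lipschitz. Along each $x\in\mathrm{AC}^\alpha[0,T]$ they tend to zero as $t\to T$, because $y$ grows at most logarithmically. Thus $\varphi$, extended by zero at $t=T$, is a non-zero quadratic solution.

## 6. Conclusion

For $\alpha\in(1/2,1)$, the value functional of the FLQOCP is the largest $ci$-smooth solution of the Cauchy problem (3.3), (3.4). It is the only one precisely when the control does not act near the terminal time. When the control matrix is non-zero at all times, solutions approximate every subsolution uniformly. Uniqueness is restored by requiring the solution and its strategy to extend continuously to histories with Caputo derivative in $L_2$. In general, the same requirement with $L_p$, $p>2$, is insufficient.

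We leave the following questions open.

(i) Corollary 4.2 gives solutions whose difference from $\rho$ is Hölder continuous in the uniform norm with any prescribed exponent below one. Can this difference be non-zero and Lipschitz continuous in $w$, uniformly in $t$?

(ii) Which non-smooth functionals are uniform limits of solutions?

(iii) Does Theorem 5.1 extend to linear-quadratic differential games, where the argument that gives $\varphi\le\rho$ is unavailable?

## Appendix A. Auxiliary statements and proofs

*Proof of Proposition 2.1.* (i) Let $Y$ be continuous and let $x_i\to x$. The positions $(\tau,(x_i)_\tau)$ and $(\tau,x_\tau)$, with $\tau\le\vartheta$ and $i\in\mathbb N$, form a compact set. Uniform continuity of $Y$ on this set gives the required uniform convergence. For the converse, given $(t_i,w_i)\to(t,w)$ in $\mathcal G_0$, apply the hypothesis to the extensions $a(\cdot\mid t_i,w_i)\to a(\cdot\mid t,w)$.

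(ii) Let positions $(t_i,w_i)$ converge to $(t,w)\in\overline{\mathcal G}$, and let $\omega$ be the common modulus. Given $\delta>0$, choose a polynomial $x$ within $\delta$ of $w(\cdot\wedge t)$ on $[0,T]$. For large $i$, we have $\|w_i-x_{t_i}\|\le2\delta$. Thus $Y(t_i,w_i)$ is within $\omega(2\delta)$ of the convergent sequence $Y(t_i,x_{t_i})$. Since $\delta$ is arbitrary, $Y(t_i,w_i)$ is a Cauchy sequence. So $Y$ has a limit at every point of $\overline{\mathcal G}$, and these limits define a continuous extension. The proof for $\mathcal G_0$ is the same.

(iii) The integral equals $\langle e(t),Z_w(t)\rangle-\int_0^t\langle\dot e,Z_w\rangle\,d\tau$, and $\|Z_w\|\le\mu\|w\|$ by (2.1). ∎

**Proposition A.1.**

(i) *If $B(\tau)\ne0$ on $[0,T]$, there is $e\in C^1([0,T],\mathbb R^n)$ with $B(\tau)^\top e(\tau)\ne0$ for all $\tau$.*

(ii) *If $B$ does not vanish identically near $T$, there is $e\in C^1([0,T),\mathbb R^n)$ that belongs to $L_q(0,T)$ for all $q\in[1,2)$ and satisfies $\int_0^T|B^\top e|^2\,d\tau=\infty$.*

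*Proof.* (i) By compactness, there are a partition $0=s_0<\dots<s_J=T$ and vectors $e_j$ such that $B(\tau)^\top e_j\ne0$ on $[s_{j-1},s_j]$. Changing signs successively, we arrange that $\langle B(s_j)^\top e_j,B(s_j)^\top e_{j+1}\rangle\ge0$. Then $B(s_j)^\top$ annihilates no point of the segment $[e_j,e_{j+1}]$. The same is true of $B(\tau)^\top$ for $\tau$ near $s_j$. It remains to pass smoothly from $e_j$ to $e_{j+1}$ along this segment in a small neighbourhood of $s_j$.

(ii) Choose points $\tau_j\in(0,T)$ strictly increasing to $T$ and vectors $e_j$ with $|B(\tau_j)^\top e_j|=2$. Fix $\phi\in C^1(\mathbb R)$ with support in $[-1,1]$ and $\int\phi^2=1$. Put

$$e(\tau)\doteq\sum_{j\ge1}\delta_j^{-1/2}\,\phi\Bigl(\frac{\tau-\tau_j}{\delta_j}\Bigr)e_j.$$

Let $q_j\doteq2-1/j$. The $L_{q_j}$-norm of the $j$th term is proportional to $\delta_j^{1/q_j-1/2}$. We can therefore choose $\delta_j>0$ so small that this norm is at most $2^{-j}$, the supports are disjoint subsets of $(0,T)$, and $|B^\top e_j|\ge1$ on the $j$th support. Then $e\in L_q$ for every $q\in[1,2)$, while each term contributes at least $1$ to $\int_0^T|B^\top e|^2\,d\tau$. ∎

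*Proof of Proposition 5.3.* Put $W\doteq U^\rho+NV/\max\{N,|V|_\tau\}$, which is continuous on $\mathcal G_0$. For $K>0$, let $\pi_K$ be the radial projection of $\mathbb R^m$ onto the ball of radius $K$. Let $S$ be the closed ball of radius $K$ in $C([t,\vartheta],\mathbb R^m)$. Extend each $u\in S$ by zero to $(\vartheta,T]$, and denote the resulting motion by $x[u]$.

By linearity and (3.1), $x[u]$ depends continuously on $u$, and the derivatives $D^\alpha x[u]$ are uniformly bounded. So these motions lie in a compact subset of $\mathrm{AC}^\alpha[0,T]$. By Proposition 2.1(i), the mapping

$$u\mapsto\bigl(\tau\mapsto\pi_KW(\tau,x[u]_\tau)\bigr)$$

is continuous from $S$ into a compact subset of $S$. Schauder's theorem gives a fixed point $u$. Let $x\doteq x[u]$.

Suppose that $\tau\in[t,\vartheta]$ and $|W|<K$ along $x$ on $[t,\tau)$. Then $u=W$ and $|v|_\xi\le N$ on this interval, so (5.2) gives $E(x_\tau)\le L(t,w,N^2T)$. By (3.6), $|W(\tau,x_\tau)|\le K_0$, where $K_0$ depends on neither $K$ nor $\tau$. This includes the case $\tau=t$.

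Choose $K>K_0$. By continuity, $|W(\tau,x_\tau)|$ never reaches $K$ on $[t,\vartheta]$. Hence $u=W$ on the whole interval, as required. ∎
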